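# On local fitting with equal leverages and its relation to Perron–Frobenius theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Design weights have been proposed for stabilizing the leverage values of local polynomial smoothers. We ask what happens when the leverages are made exactly equal. For a univariate design, a compactly supported kernel and any degree $p$, we show under a spacing condition that equalizing weights exist, are unique up to scale, and minimize the largest leverage. For a random design with a continuous positive density on an interval, we find the limit of this minimax leverage as the bandwidth $h$ tends to zero. If the density is also strictly unimodal, the weights decay exponentially in $1/h$ away from the mode, and the interior bias has a leading term of order $h^{p+1}$ even when $p$ is even. For the Nadaraya–Watson estimator this loss is unavoidable. Any weights that lower the leverages near an interior point by a constant factor cause a bias of order $h$ nearby, unless the regression function has slope zero there. We determine the best constant in this trade-off.

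**Key Words:** Local polynomial modelling, leverage values, design weights, Christoffel function, nonlinear eigenvectors, exponential tilting.

## 1 Introduction

Can every observation be given the same influence on its own fitted value? Consider data $(x_1,y_1),\dots,(x_n,y_n)$ with mean function $m$, variance function $\sigma^2$ and design density $f$. Given a kernel $K$, a bandwidth $h$ and positive weights $\alpha=(\alpha_1,\dots,\alpha_n)$ depending only on the predictors, the weighted local polynomial estimator $\hat m(x,\alpha)$ is the intercept in

$$\min_\beta\ \sum_{j=1}^n \alpha_j\,K\Big(\frac{x_j-x}{h}\Big)\Big(y_j-\sum_{k=0}^p\beta_k(x_j-x)^k\Big)^2. \tag{1}$$

The leverage $l_i(\alpha)$ is the coefficient of $y_i$ in $\hat m(x_i,\alpha)$. With constant weights it is large where the design is sparse and at the boundary.

Einbeck, de André & Singer (2004) proposed the weights $\hat f^k(x_i)$, with $k=1$ or $2$, as a protection against outlying predictors. Einbeck & Augustin (2005, 2009) showed that for even $p$ the opposite choice $1/f(x_i)$ removes the design term from the bias, in analogy with the estimator of Horvitz & Thompson (1952). In support of $k=1$ they observed that for $p=0$ the leverages are constant exactly when

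$$\alpha_i\ \propto\ \hat f_\alpha(x_i)=\frac1{nh}\sum_{j=1}^n \alpha_jK\Big(\frac{x_j-x_i}{h}\Big) \tag{2}$$

(Einbeck & Augustin, 2005, Section 2.2). They read this recursive relation as a heuristic argument for weights proportional to $f$. To our knowledge the estimator defined by its exact solution has not been studied, nor has its counterpart for higher degrees.

The solution turns out to be very different from $f$. Under a unimodal design it changes by a nontrivial factor within a single kernel window, however small $h$ is. It therefore lies outside the existing asymptotic theory, which treats a fixed smooth weight function.

In Section 2 we construct the equalizing weights for every degree and derive the asymptotic leverage, bias and variance. Section 3 compares them with other weighting schemes and gives, for $p=0$, the sharp trade-off between leverage and bias over all weights. Section 4 relates the results to earlier work on parametric regression and positive eigenvectors, and Section 5 concludes. Assumptions and proofs are collected in the appendices.

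## 2 Properties of the equal-leverage smoother

Throughout, $K$ satisfies assumption (i) of Appendix A, and the predictors are ordered, $x_1<\dots<x_n$. Let $\mathcal P$ be the set of real polynomials of degree at most $p$ with $P(0)=1$. Writing $u_j=(x_j-x)/h$, define the local Christoffel function

$$T\alpha(x)=\min_{P\in\mathcal P}\ \frac1{nh}\sum_{j=1}^n\alpha_jK(u_j)P(u_j)^2, \tag{3}$$

and let $P_x$ be the minimizer. If $S$ is the moment matrix of this quadratic form, then $T\alpha(x)=1/(e_1^TS^{-1}e_1)$, and $P_x$ has coefficient vector $T\alpha(x)\,S^{-1}e_1$. Comparison with the normal equations of (1) gives $\hat m(x,\alpha)=\sum_jw_j(x)y_j$, where

$$w_j(x)=\frac{\alpha_jK(u_j)P_x(u_j)}{nh\,T\alpha(x)},\qquad\text{and hence}\qquad l_i(\alpha)=\frac{K(0)}{nh}\,\frac{\alpha_i}{T\alpha(x_i)}. \tag{4}$$

We also write $T\alpha$ for the vector $(T\alpha(x_i))_i$. The leverages are equal if and only if $T\alpha=\lambda\alpha$ for some $\lambda$. For $p=0$ this is (2). For $p\ge1$ the map $T$ is nonlinear, but it is still monotone and homogeneous of degree one.

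Some condition on the design is needed, since a point with only $p$ other points in its window has leverage one under all weights. We require

$$n\ge p+2,\qquad x_{i+p+1}-x_i<h\quad(1\le i\le n-p-1). \tag{5}$$

**Proposition 1.** *Assume (i) and (5).*

*(a) There is a positive vector $\alpha^*$, unique up to scale, for which all leverages have a common value $l^*$.*

*(b) If $\alpha$ is not proportional to $\alpha^*$, then $\min_il_i(\alpha)<l^*<\max_il_i(\alpha)$.*

*(c) From any positive start, the iteration $\alpha\mapsto T\alpha$ converges to $\alpha^*$ after normalization. No step increases the largest leverage or decreases the smallest.*

Thus $l^*$ is the minimax leverage. By (4), the iteration simply divides each weight by its current leverage. We write $\lambda_n=K(0)/(nh\,l^*)$ for the eigenvalue, and extend the weights to all $x$ by $\alpha^*(x)=T\alpha^*(x)/\lambda_n$.

### 2.1 Tilted kernels

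The asymptotics are governed by the function

$$H(\theta)=\min_{P\in\mathcal P}\int K(u)e^{\theta u}P(u)^2\,du, \tag{6}$$

whose minimizer we denote by $P_\theta$. The equivalent kernel of a fit with kernel $K(u)e^{\theta u}$, and its bias and variance constants, are

$$K^*_\theta(u)=\frac{K(u)e^{\theta u}P_\theta(u)}{H(\theta)},\qquad B(\theta)=\int u^{p+1}K_\theta^*(u)\,du,\qquad V(\theta)=\int K_\theta^*(u)^2\,du .$$

With $M(\theta)=\int K(u)e^{\theta u}du$, one has

$$p=0:\quad H=M,\ \ B=\frac{M'}{M};\qquad\qquad p=1:\quad H=M-\frac{M'^2}{M''},\ \ B=\frac{M''^2-M'M'''}{MM''-M'^2}.$$

**Lemma 1.** *Under (i), $H$ is even, smooth and positive, and tends to infinity as $|\theta|\to\infty$. Its critical points are $p+1$ strict local minima alternating with $p$ strict local maxima. The local minima are exactly the zeros of $B$.*

Let $H_*=\min H$, and let $\theta_*\ge0$ be the largest global minimizer. The middle critical point is $\theta=0$. For odd $p$ it is a local maximum, so that $H_*<H(0)$.

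### 2.2 Asymptotic properties

All limits below hold almost surely as $n\to\infty$. Let $f_{\max}=\max f$. If $f$ has a unique maximizer $z_0$, define the tilt

$$\vartheta(x)=\operatorname{sign}(z_0-x)\,\max\{\theta:\ f(x)H(\theta)\le f_{\max}H_*\}. \tag{7}$$

Let $\mathcal E$ consist of $z_0$ and the points at which $|\vartheta(x)|$ is a local minimizer of $H$. Under assumption (iv) this set is finite, and for $p\le1$ it is just $\{z_0\}$.

**Proposition 2.** *Under (i) to (iii), condition (5) holds for all large $n$, and*

$$nh\,l^*\longrightarrow\frac{K(0)}{f_{\max}H_*}. \tag{8}$$

*If (iv) holds as well, then*

$$h\log\frac{\alpha^*(x)}{\alpha^*(z_0)}\longrightarrow\int_{z_0}^x\vartheta(s)\,ds\qquad\text{uniformly on }[0,1], \tag{9}$$

$$\frac{\alpha^*(x+ht)}{\alpha^*(x)}\longrightarrow e^{\vartheta(x)t}, \tag{10}$$

*the latter uniformly for bounded $t$ and for $x$ in compact subsets of $(0,1)\setminus\mathcal E$.*

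With constant weights, the leverage at an interior point $x$ is asymptotically $K(0)/\{nhf(x)H(0)\}$. For $p=0$, then, (8) says that all leverages can be brought down to the value at the densest point of the design. This includes the leverages at the boundary. For odd $p$ the minimax leverage exceeds that value by the factor $H(0)/H_*$.

Let $\mathbb X$ denote the vector of predictors.

**Proposition 3.** *Under (i) to (v), uniformly on compact subsets of $(0,1)\setminus\mathcal E$,*

$$\operatorname{Bias}(\hat m(x,\alpha^*)\mid\mathbb X)=B(\vartheta(x))\,\frac{m^{(p+1)}(x)}{(p+1)!}\,h^{p+1}+o(h^{p+1}), \tag{11}$$

$$\operatorname{Var}(\hat m(x,\alpha^*)\mid\mathbb X)=V(\vartheta(x))\,\frac{\sigma^2(x)}{nhf(x)}+o\Big(\frac1{nh}\Big). \tag{12}$$

*Moreover, $B(\vartheta(x))\ne0$ for every $x\notin\mathcal E$.*

For even $p$ and smooth $m$ and $f$, a fixed smooth weight function gives an interior bias of order $h^{p+2}$. Equalization therefore costs a full power of $h$. For $p=0$, the best balance of (11) and (12) gives a mean squared error of order $n^{-2/3}$ instead of $n^{-4/5}$ wherever $m'\sigma\ne0$. To first order the estimator reports the value of $m$ at $x+hB(\vartheta(x))$. This shift points towards the global mode, even at a secondary mode of $f$.

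For $p=1$ the order of the bias is preserved but its sign is reversed. Indeed $B(0)>0$, whereas $B(\theta)<0$ for $|\theta|>\theta_*$ (see Appendix C). The equal-leverage local linear fit thus underestimates where $m''>0$.

### 2.3 The uniform design

For a flat density the effect on the bias is favorable.

**Proposition 4.** *Assume (i) to (iii) and (v), with $f\equiv1$. For every $p$,*

$$\int_0^1\operatorname{Bias}^2(\hat m(x,\alpha^*)\mid\mathbb X)\,dx=o(h^{2p+2}),\qquad \sup_{x}\operatorname{Var}(\hat m(x,\alpha^*)\mid\mathbb X)=O\Big(\frac1{nh}\Big).$$

In particular, equalizing the leverages of a local linear fit removes its $h^2$ bias term in the integrated sense. The boundary forces the weights to tilt throughout the interval, and the tilts they select minimize $H$. By Lemma 1 these are tilts at which the bias constant vanishes.

For the Epanechnikov kernel and $p=1$, evaluating $H$ gives $\theta_*\approx3.3$ and $H_*\approx0.70$. The common leverage is then about $1.4$ times the usual interior value. The unweighted fit reaches about $6.7$ times that value at the endpoints.

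## 3 Discussion of different weighting schemes

### 3.1 Powers of the density

For $p=0$, the first iterate from constant weights is $T\mathbf 1=\hat f$, the kernel density estimate with bandwidth $h$. Proposition 1(c) therefore gives the choice $k=1$ a finite-sample guarantee: with this pilot bandwidth, it never widens the range of the leverages. Asymptotically, however, the gain is negligible.

**Proposition 5.** *Assume (i) to (iii), and let $p$ be arbitrary. Suppose that the weights satisfy $h\log(\max_j\alpha_j/\min_j\alpha_j)\to0$. Then for every $z\in(0,1)$ there are design points $x_{i(n)}\to z$ with*

$$\liminf_n\ l_{i(n)}(\alpha)/l_{i(n)}(\mathbf 1)\ge1 .$$

This covers $f^k$ for every fixed $k$. It covers $\hat f^k$ with any pilot bandwidth if $h\log n\to0$, because the values $\hat f(x_j)$ have ratios $O(n)$. It also covers the first $o(1/h)$ steps of the iteration started at $\mathbf 1$, because $c\le T\mathbf 1\le C$ implies $c^k\le T^k\mathbf 1\le C^k$. Lowering all leverages on an interior interval by a constant factor requires weights of exponential range.

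### 3.2 The price of small leverages

Could other weights lower the leverages at a smaller cost in bias? For the Nadaraya–Watson estimator they cannot. The weights in the next result need not be smooth.

**Proposition 6.** *Let $p=0$, and assume (i) to (iii) and (v). Fix $z\in(0,1)$ and $\tau>f(z)$, and define $\theta_\tau>0$ by $M(\theta_\tau)=\tau/f(z)$. Let $I_n=[z-r_n,z+r_n]$, where $r_n\to0$ and $r_n/h\to\infty$. For any positive weights with*

$$\limsup_n\ nh\max_{x_i\in I_n}l_i(\alpha)\le K(0)/\tau, \tag{13}$$

*one has*

$$\liminf_n\ \frac1h\sup_{x\in I_n}\big|\operatorname{Bias}(\hat m(x,\alpha)\mid\mathbb X)\big|\ \ge\ |m'(z)|\,\frac{M'(\theta_\tau)}{M(\theta_\tau)}. \tag{14}$$

*The weights $\alpha_j=e^{\theta_\tau x_j/h}$ attain equality. Under (iv), so does $\alpha^*$, with $\tau=f_{\max}$, at every interior $z\ne z_0$.*

Einbeck & Augustin (2005) describe the conflict between small bias and robustness with the help of Basu's (1971) elephants. Proposition 6 gives this conflict an exact form when robustness is measured by leverage. It also shows that, for $p=0$, the weights $\alpha^*$ have the smallest local worst-case bias among all weights with asymptotically minimax leverage, at all interior points $z\neq z_0$ simultaneously.

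## 4 Relation to Perron–Frobenius theory

### 4.1 From parametric to local fitting

In parametric least squares, equalizing leverages by weights amounts to putting the design into radial isotropic position (Barthe, 1998; Forster, 2002). Dividing weights by leverages is then the iteration of Tyler (1987). Holmes (2027) proves that the resulting fitting operator converges even when equal leverages cannot be attained.

Parametric leverages have a fixed sum, so equal leverages are automatically minimax. A local smoother solves a different least squares problem at each point, and the trace of its hat matrix depends on the weights. Proposition 1(b) instead comes from a Collatz–Wielandt argument.

| Fit | Equalizing weights | Minimax leverage |
|---|---|---|
| parametric polynomial | radial isotropic position | $(p+1)/n$ |
| local constant | Perron vector of the kernel matrix | $\sim K(0)/(nhf_{\max})$ |
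| local polynomial | eigenvector of the nonlinear map $T$ | $\sim K(0)/(nhf_{\max}H_*)$ |

For $p=0$, Proposition 1 is the classical Perron–Frobenius theorem. The resulting hat matrix is the transition matrix of the maximal entropy random walk on the kernel graph (Parry, 1964; Burda, Duda, Luck & Waclaw, 2009), whose tendency to localize is well known.

For $p\ge1$ the general framework is that of monotone homogeneous maps (Gaubert & Gunawardena, 2004). Their strong connectivity criterion fails here, because one very large weight can be annihilated by a zero of $P$ in (3). We give a direct argument in the spirit of their slice-space criterion. Christoffel functions have been linked to leverage scores before, for instance by Pauwels, Bach & Vert (2018).

### 4.2 Eigenvectors at small bandwidth

For linear nonlocal operators, a logarithmic transformation of the principal eigenfunction is known to lead to a Hamilton–Jacobi equation; see Piatnitski & Rybalko (2024). For $p=0$, the equation $fH(\vartheta)=\text{const}$ is what that method would predict.

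Here the design is random, and for $p\ge1$ the operator is nonlinear and $H$ is not convex. Furthermore, a logarithmic limit such as (9) does not determine the bias, for which the ratio limit (10) is needed. Our proof combines the monotonicity argument of Barles & Souganidis (1991) with a form of the sliding method of Berestycki & Nirenberg (1991). The proof of Proposition 6 uses the fixed-ray idea of Conze & Guivarc'h (1974).

## 5 Conclusion

Under a spacing condition, the recursive relation for constant leverages has a unique solution for every polynomial degree, and this solution minimizes the largest leverage. Under a unimodal design it acts as an exponential tilt of the kernel towards the mode. For the Nadaraya–Watson estimator, no other weighting achieves the same reduction with a smaller first-order bias in the sense of (14).

The asymptotic results assume a univariate design density bounded away from zero and infinity. They do not cover isolated outlying predictors or the beta(0.5,2) design simulated by Einbeck & Augustin (2005), and they do not contradict the finite-sample benefits reported there. The lower bound (14) is proved only for $p=0$.

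## A Assumptions

(i) $K$ is a symmetric continuous probability density, positive on $(-1,1)$ and zero elsewhere.

(ii) The observations are independent and identically distributed. The design density $f$ is continuous and positive on $[0,1]$ and zero elsewhere.

(iii) $h=h_n\to0$ and $nh/\log n\to\infty$.

(iv) $f$ has a unique maximizer $z_0\in[0,1]$. If $p\ge2$, then $f$ is also strictly increasing on $[0,z_0]$ and strictly decreasing on $[z_0,1]$.

(v) On $[0,1]$, $m$ is $p+1$ times continuously differentiable and $\sigma^2$ is continuous.

## B Proof of Proposition 1

Call $j\ne i$ a neighbor of $i$ if $|x_j-x_i|<h$. By (5), every index has at least $p+1$ neighbors.

**Existence.** Write $T\alpha(x_i)=\kappa\alpha_i+R_i(\alpha)$, where $\kappa=K(0)/(nh)$ and $R_i$ is the minimum (3) with the term $j=i$ omitted. Then $R_i(\mathbf 1)>0$.

For $\varepsilon>0$, the map $\alpha\mapsto(T\alpha+\varepsilon\mathbf 1)/\|T\alpha+\varepsilon\mathbf 1\|_1$ sends the open unit simplex continuously into a compact convex subset of itself. By Brouwer's theorem it has a fixed point $\alpha^\varepsilon$, and

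$$R_i(\alpha^\varepsilon)+\varepsilon=\rho_\varepsilon\alpha_i^\varepsilon\qquad\text{for all }i,$$

with $\rho_\varepsilon$ bounded as $\varepsilon\to0$. Evaluating at the smallest coordinate gives $\rho_\varepsilon\ge\min_iR_i(\mathbf 1)>0$. Along a sequence $\varepsilon\to0$, let $\alpha^\varepsilon\to\alpha^*$ and $\rho_\varepsilon\to\rho>0$. The set $J=\{i:\alpha_i^*>0\}$ is nonempty.

If $i$ has at most $p$ neighbors in $J$, a polynomial in $\mathcal P$ vanishing at them shows that $R_i(\alpha^\varepsilon)\to0$. If it has at least $p+1$, then $\liminf R_i(\alpha^\varepsilon)>0$. Since $R_i(\alpha^\varepsilon)\to\rho\alpha_i^*$, an index belongs to $J$ exactly when it has at least $p+1$ neighbors in $J$.

Let $i=\min J$. The interval $[x_i,x_i+h)$ contains at least $p+2$ points with indices in $J$, so all design points in it have indices in $J$. Thus $J$ contains $p+2$ consecutive indices. By (5), an index adjacent to such a block also belongs to $J$. Hence $\alpha^*>0$, and $T\alpha^*=\lambda\alpha^*$ with $\lambda=\kappa+\rho$.

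**A comparison matrix.** For $\alpha>0$ let $G(\alpha)_{ij}=(nh)^{-1}K(u_j)P_{x_i}(u_j)^2$, where $u_j=(x_j-x_i)/h$. Then

$$G(\alpha)\alpha=T\alpha,\qquad G(\alpha)\tilde\alpha\ge T\tilde\alpha\quad\text{for all }\tilde\alpha>0 .$$

The diagonal of $G(\alpha)$ is positive. We claim that $G(\alpha)_{ik}>0$ also for $k=i\pm1$.

Otherwise $P_{x_i}(u)=(u-u_k)Q(u)$ with $Q\not\equiv0$ of degree at most $p-1$. The minimizer in (3) is orthogonal to $uQ(u)$, so

$$\sum_j\alpha_jK(u_j)\,u_j(u_j-u_k)\,Q(u_j)^2=0 .$$

Since $x_i$ and $x_k$ are consecutive, $u_j(u_j-u_k)>0$ for $j\ne i,k$. Thus $Q$ vanishes at the remaining neighbors of $i$, of which there are at least $p$. This is a contradiction.

**Part (b) and uniqueness.** Suppose that $\max_il_i(\alpha)\le l^*$, that is, $T\alpha\ge\lambda\alpha$. Scale $\alpha$ so that $\alpha\le\alpha^*$ with equality at some $i$. With $G=G(\alpha^*)$,

$$\lambda\alpha_i\le(T\alpha)_i\le(G\alpha)_i\le(G\alpha^*)_i=\lambda\alpha_i .$$

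Therefore $\alpha$ and $\alpha^*$ agree at $i\pm1$, and by induction everywhere.

If instead $T\alpha\le\lambda\alpha$, scale so that $\alpha\ge\alpha^*$ with equality at some $i$. With $G=G(\alpha)$,

$$\lambda\alpha_i\ge(G\alpha)_i\ge(G\alpha^*)_i\ge\lambda\alpha_i^*,$$

and the same conclusion follows. This proves (b), which implies uniqueness.

**Part (c).** If $c\alpha\le T\alpha\le C\alpha$, then $cT\alpha\le T^2\alpha\le CT\alpha$. By (4), this proves the assertion about the leverages.

Put $\alpha^{(k)}=\lambda^{-k}T^k\alpha$. The maximum of $\alpha_i^{(k)}/\alpha_i^*$ over $i$ decreases to some $s$, and the minimum increases. So the sequence is relatively compact in the open orthant. By continuity, any limit point $\tilde\alpha$ satisfies $\tilde\alpha\le s\alpha^*$ and $\max_i(T^n\tilde\alpha)_i/(\lambda^n\alpha_i^*)=s$.

The matrix $G(\alpha^*)^n$ is strictly positive. If $\tilde\alpha\ne s\alpha^*$, it follows that $T^n\tilde\alpha\le G(\alpha^*)^n\tilde\alpha<s\lambda^n\alpha^*$ in every coordinate, a contradiction. Hence $\alpha^{(k)}\to s\alpha^*$. ∎

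## C Proof of Lemma 1

Evenness follows from the symmetry of $K$. Smoothness and positivity follow from the moment matrix formula for (6). For $\theta\ge0$ we have $H(\theta)\ge e^{\theta/2}\min_{P\in\mathcal P}\int_{1/2}^1KP^2$, which tends to infinity.

Let $\pi_k$ be the monic orthogonal polynomials for the weight $K(u)e^{\theta u}$. Then

$$P_\theta(u)=H(\theta)\sum_{k\le p}\frac{\pi_k(0)\pi_k(u)}{\|\pi_k\|^2}.$$

Integration against $K_\theta^*$ evaluates at zero the projection onto polynomials of degree at most $p$. The projection of $u^{p+1}$ is $u^{p+1}-\pi_{p+1}(u)$, so $B(\theta)=-\pi_{p+1}(0)$.

Differentiating (6) at its minimizer, and using that $P_\theta$ is orthogonal to $u,\dots,u^p$, gives

$$H'(\theta)=\int uK(u)e^{\theta u}P_\theta(u)^2du=-H(\theta)^2\,\frac{\pi_p(0)\pi_{p+1}(0)}{\|\pi_p\|^2}.$$

Thus $H'$ has the sign of the product of the $2p+1$ zeros of $\pi_p$ and $\pi_{p+1}$.

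These zeros strictly interlace. They also increase strictly with $\theta$, by Markov's theorem (Szegő, 1975, Theorem 6.12.1): the zeros increase with a parameter when the logarithmic derivative of the weight in that parameter is increasing in $u$. Here that derivative is $u$.

A zero $\xi$ of $\pi_k$ satisfies $\xi\int Q^2Ke^{\theta u}=\int uQ^2Ke^{\theta u}$, where $Q=\pi_k/(u-\xi)$. Normalize $Q$ by $\max_{[-1,1]}|Q|=1$. For $\theta>0$ the right side is at least $ce^{\theta/2}-1$. Hence all zeros are positive for large $\theta$, and by symmetry all are negative for large $-\theta$.

As $\theta$ increases, the zeros therefore cross the origin once each and one at a time. They belong alternately to $\pi_{p+1}$ and $\pi_p$, starting with $\pi_{p+1}$. Each crossing changes the sign of $H'$, which is initially negative. This proves the lemma. For $p=1$ and $|\theta|>\theta_*$, the two zeros of $\pi_2$ have the same sign, so $B(\theta)<0$. ∎

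## D Proofs of Propositions 2 to 4

### D.1 Preliminaries

Apply Bernstein's inequality on a grid of mesh $\delta h$, then the Borel–Cantelli lemma, and let $\delta\to0$. This shows that almost surely

$$\sup_{|I|\le h}\Big|\frac{\#\{j:x_j\in I\}}{nh}-\frac1h\int_If\Big|\longrightarrow0, \tag{15}$$

where the supremum runs over intervals. We fix such a realization and take $n$ large. Then (5) holds. The letters $c$ and $C$ denote positive constants independent of $n$.

Divide $[0,1]$ into consecutive cells of equal length between $h/4$ and $h/3$. Each contains between $cnh$ and $Cnh$ design points. For two points in the same or adjacent cells, the kernel factor is at least $c$. We use three further consequences of (15).

*First*, let $z_n\to z\in(0,1)$ and $t_j=(x_j-z_n)/h$. Then $\nu_n=(nh)^{-1}\sum_j\delta_{t_j}$ converges vaguely to $f(z)\,dt$.

*Second*, for each $\eta>0$ there is $c_\eta>0$ with the following property. If $A$ indexes at least $\eta nh$ design points in $[x-h,x+h]$ and $\deg P\le p$, then

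$$\frac1{nh}\sum_{j\in A}P(u_j)^2\ge c_\eta\max_{[-1,1]}P^2. \tag{16}$$

To see this, choose $\delta$ so small that, by (15), at least half of these $u_j$ are at distance at least $\delta$ from every complex zero $\zeta$ of $P$. For such $u_j$ and any $u\in[-1,1]$ we have $|u_j-\zeta|/|u-\zeta|\ge\delta/(2+\delta)$. Multiplying over the zeros gives (16).

*Third*, let $\psi\in C^1[0,1]$, $\tilde\alpha_j=e^{\psi(x_j)/h}$ and $y_n\to y\in[0,1]$. Then

$$\limsup_n\ e^{-\psi(y_n)/h}\,T\tilde\alpha(y_n)\le f(y)H(\psi'(y)), \tag{17}$$

with convergence to the right side if $0<y<1$. The inequality follows by inserting $P_{\psi'(y)}$ in (3). For interior $y$ the moment matrices converge, which gives the limit.

### D.2 Proof of Proposition 2

**Step 1: Bounds on the eigenvalue.** By Proposition 1(b), for every $\alpha$ the eigenvalue $\lambda_n$ lies between the smallest and the largest of the ratios $T\alpha(x_i)/\alpha_i$. Taking $\alpha=\mathbf 1$ and using (16) gives $\lambda_n\ge c$. Taking $\psi(x)=\theta_*x$ in (17) gives

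$$\limsup_n\lambda_n\le f_{\max}H_*. \tag{18}$$

**Step 2: A Harnack inequality.** Let $\underline a_b$ and $\overline a_b$ be the smallest and largest weights $\alpha_j^*$ in cell $b$. By (16) there is a constant $\gamma>0$ such that $\alpha^*(x)\ge e^{-\gamma}\underline a_b$ for all $x$ in cell $b$ or an adjacent cell. Hence $\underline a_b\le e^{\gamma|b-b'|}\underline a_{b'}$ for all $b,b'$.

Fix $b_0$, and choose $b$ to maximize $\overline a_be^{-\gamma|b-b_0|}$. Consider the window of the design point carrying the weight $\overline a_b$. It meets only cells $b'$ with $|b'-b|\le4$, and in these cells all weights are at most $e^{4\gamma}\overline a_b$. On the other hand, taking $P=1$ in (3) shows that the weights in this window sum to at least $cnh\,\overline a_b$.

So, for a sufficiently small constant $\eta>0$, one of these cells $b'$ contains at least $\eta nh$ points of weight at least $\eta\overline a_b$. By (16), $\underline a_{b'}\ge c\,\overline a_b$. Therefore

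$$\overline a_{b_0}\le\overline a_be^{-\gamma|b-b_0|}\le C\underline a_{b'}e^{-\gamma|b-b_0|}\le Ce^{4\gamma}\underline a_{b_0}.$$

Thus the weights in nearby cells are comparable. For a general $x$, the choice $P=1$ bounds $\alpha^*(x)$ above by a constant times these weights, and the lower bound was obtained above. It follows that

$$|\log\alpha^*(x)-\log\alpha^*(y)|\le C(1+|x-y|/h),\qquad x,y\in[0,1]. \tag{19}$$

Put $\phi_n(x)=h\log\{\alpha^*(x)/\alpha^*(0)\}$. By (19), every subsequence has a further subsequence along which $\lambda_n\to\lambda>0$ and $\phi_n\to\phi$ uniformly, with $\phi$ Lipschitz. We work along such a subsequence.

Since $T$ is monotone and homogeneous, (17) gives the following.

(M) *Let $\psi\in C^1[0,1]$ and $y_n\to y$. If the restriction of $\phi_n-\psi$ to $[y_n-h,y_n+h]\cap[0,1]$ is maximal at $y_n$, then $\lambda\le f(y)H(\psi'(y))$. If it is minimal at $y_n$ and $0<y<1$, then $\lambda\ge f(y)H(\psi'(y))$.*

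**Step 3: Local limits.** Let $z_n\to z\in(0,1)$ and $a_n(t)=\alpha^*(z_n+ht)/\alpha^*(z_n)$. With $\mu_n=a_n\nu_n$,

$$\lambda_na_n(t)=\min_{P\in\mathcal P}\int K(s-t)P(s-t)^2\,\mu_n(ds).$$

By (19), a subsequence of $\mu_n$ converges vaguely to a measure whose density is locally bounded away from zero and infinity. The moment matrices on the right then converge, locally uniformly in $t$, to a continuous positive definite limit. Hence $a_n$ converges locally uniformly to a continuous positive function $a$. The limit measure is $f(z)a(t)\,dt$, and

$$\lambda a(t)=f(z)\min_{P\in\mathcal P}\int K(u)a(t+u)P(u)^2\,du,\qquad t\in\mathbb R. \tag{20}$$

Two continuous positive solutions $a\le\tilde a$ of (20) that agree at one point $t_0$ agree everywhere. Indeed, let $P$ be the minimizer for $\tilde a$ at $t_0$. Inserting it in the equation for $a$ gives $\int K(u)(\tilde a-a)(t_0+u)P(u)^2du\le0$. Thus $a=\tilde a$ on $(t_0-1,t_0+1)$, and the argument can be repeated.

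**Step 4: Local limits are exponential.** Suppose that $\phi$ is differentiable at $z\in(0,1)$, with $\phi'(z)=\theta_0$. We claim that for every sequence $z_n\to z$,

$$a_n(t)\to e^{\theta_0t}\quad\text{locally uniformly}. \tag{21}$$

Fix $s>0$ and put

$$\Delta=\lim_{\delta\downarrow0}\ \limsup_n\ \sup_{|x-z|\le\delta}\ \log\frac{\alpha^*(x+hs)}{\alpha^*(x)},$$

which is finite by (19). Choose a subsequence and points $z_n\to z$ at which the logarithm tends to $\Delta$, and let $a$ be a local limit as in Step 3. Then $a(t+s)\le e^\Delta a(t)$ for all $t$, with equality at $t=0$. Both sides solve (20), so they coincide. Hence $\log a(t)-t\Delta/s$ is periodic.

Suppose that $\Delta/s>\theta_0$, and take any $\theta\in(\theta_0,\Delta/s)$. Let $g_n(x)=\phi_n(x)-\theta x$, with limit $g$. Since $g'(z)<0$, for all small $\delta>0$ we have

$$g(z-\delta)>g(z)>g(z+\delta). \tag{22}$$

On the other hand, locally uniformly in $t$,

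$$\{g_n(z_n+ht)-g_n(z_n)\}/h\longrightarrow\log a(t)-\theta t, \tag{23}$$

and this limit tends to $\pm\infty$ as $t\to\pm\infty$.

For large $n$, consider a maximizer of $g_n$ on $[z_n,z+\delta]$. It is more than $h$ from the left endpoint by (23), and more than $h$ from the right endpoint by (22). Likewise, a minimizer of $g_n$ on $[z-\delta,z_n]$ is more than $h$ from both endpoints. By (M),

$$f(y')H(\theta)\le\lambda\le f(y)H(\theta)\qquad\text{for some }y,y'\in[z-\delta,z+\delta].$$

Letting $\delta\to0$ gives $H(\theta)=\lambda/f(z)$. This holds for a whole interval of values $\theta$, contradicting Lemma 1. So $\Delta\le\theta_0s$.

Reflecting the design shows that the corresponding lower limit is at least $\theta_0s$. Every local limit at $z$ therefore satisfies $a(t+s)=e^{\theta_0s}a(t)$ for all $t$ and all $s>0$. Since $a(0)=1$, this proves (21).

Inserting (21) in (20) gives

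$$f(z)H(\phi'(z))=\lambda \tag{24}$$

at every interior point of differentiability, hence almost everywhere. It follows that $\lambda\ge f_{\max}H_*$. Together with (18), this gives $\lambda=f_{\max}H_*$ and proves (8).

**Step 5: Identification of the tilt.** Now assume (iv). For $x\notin\mathcal E$, the number $|\vartheta(x)|$ is the largest root of $H=\lambda/f(x)$. It is not a local maximizer, since $H$ is larger to its right. It is not a local minimizer, by the definition of $\mathcal E$. Lemma 1 therefore gives $H'(|\vartheta(x)|)>0$ and $B(\vartheta(x))\ne0$. In particular, $\vartheta$ is continuous at $x$.

Let $z\in(z_0,1)\setminus\mathcal E$ be a point of differentiability of $\phi$. By (24), $\phi'(z)\ge\vartheta(z)$. Suppose that the inequality is strict. Then there is a continuous function $q$ on $[z,1]$ with

$$q(z)<\phi'(z),\qquad f(y)H(q(y))<\lambda\quad(z\le y\le1).$$

For $p\ge2$, take the constant $q=\vartheta(z)+\varepsilon$ with $\varepsilon$ small, and use that $f$ decreases on $[z,1]$. For $p\le1$, take $q=(1-\varepsilon)\vartheta-\varepsilon\theta_*$. This works because $\vartheta<-\theta_*$ on $[z,1]$ and $H$ is strictly increasing on $[\theta_*,\infty)$.

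Choose $\psi\in C^1[0,1]$ with $\psi'=q$ on $[z,1]$. The function $\phi-\psi$ has a positive derivative at $z$, so the maximizers of $\phi_n-\psi$ on $[z,1]$ stay away from $z$. The first part of (M), which is valid also at the endpoint $1$, gives $\lambda\le f(y)H(q(y))$ for some $y\in(z,1]$. This is a contradiction.

The argument on $(0,z_0)$ is symmetric, so $\phi'=\vartheta$ almost everywhere. The limit $\phi$ is thus the same for all subsequences, which proves (9). It is differentiable at every interior point outside $\mathcal E$. Since (21) holds for all sequences $z_n\to z$, it gives (10) with the stated uniformity. ∎

### D.3 Proofs of Propositions 3 and 4

Suppose that (21) holds at $z$. Then $P_{z_n}\to P_{\theta_0}$, and (4) and (24) give

$$nh\,w_j(z_n)=K^*_{\theta_0}(t_j)/f(z)+o(1)\qquad\text{uniformly in }j .$$

Only indices with $|t_j|<1$ contribute, and the $w_j$ reproduce polynomials of degree at most $p$. Taylor's theorem and the vague convergence of $\nu_n$ therefore yield

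$$h^{-p-1}\operatorname{Bias}\to B(\theta_0)\frac{m^{(p+1)}(z)}{(p+1)!},\qquad nh\operatorname{Var}\to V(\theta_0)\frac{\sigma^2(z)}{f(z)}. \tag{25}$$

With Step 5, this proves Proposition 3.

For Proposition 4, note that (16) and (19) give $\lambda_n\alpha^*(x)\ge c\,\alpha^*(x)\max_{[-1,1]}P_x^2$ for all $x\in[0,1]$. Hence $|w_j(x)|\le C/(nh)$. So the variance is $O(1/(nh))$ and the bias is $O(h^{p+1})$, uniformly on $[0,1]$.

Along any subsequence chosen as in Step 2, equation (24) with $f\equiv1$ gives $H(\phi'(z))=H_*$ for almost every $z$. By Lemma 1, $B(\phi'(z))=0$. Now (25) and dominated convergence prove the claim along this subsequence, and hence along the full sequence. ∎

## E Proofs of Propositions 5 and 6

**Proposition 5.** Let $i=i(n)$ maximize $h\log\alpha_j-(x_j-z)^2$ over $j$. The oscillation of the first term tends to zero, so $x_i\to z$. Monotonicity of $T$ and (17), with $\psi(x)=(x-z)^2$, give

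$$\limsup_nT\alpha(x_i)/\alpha_i\le f(z)H(0).$$

Since $T\mathbf 1(x_i)\to f(z)H(0)$, the result follows from (4). ∎

**Proposition 6.** Put $d_n(x)=\sum_jw_j(x)u_j$. The $w_j(x)$ are probabilities, so the bias equals $h\{m'(z)d_n(x)+o(1)\}$ uniformly on $I_n$. Recall that $B=M'/M$ is odd and increasing, with $|B|<1$. It suffices to derive a contradiction from the assumption that, along a subsequence,

$$\sup_{I_n}|d_n|\le d\qquad\text{for some }d\in(0,B(\theta_\tau)).$$

Let $t_j=(x_j-z)/h$, and let $\mu_n$ be a positive multiple of $\sum_j\alpha_j\delta_{t_j}$. For $|t|\le r_n/h$, the measure $\mu=\mu_n$ satisfies

$$\int\{\pm(s-t)-d\}\,K(s-t)\,\mu(ds)\le0\qquad\text{for both signs}. \tag{26}$$

Let $\delta=(1-d)/3$. The function $(u-d)K(u)$ is bounded below by a positive constant on $[d+\delta,d+2\delta]$, and it is negative only within $[-1,d]$. Hence (26) implies

$$\mu[s,s+\delta]\le C\mu[s-2,s],\qquad\mu[s-\delta,s]\le C\mu[s,s+2].$$

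Iterating these bounds gives

$$\mu[s-R,s+R]\le C_R\,\mu[s-1,s+1]. \tag{27}$$

This is valid for $\mu_n$ when $s$ and $R$ are fixed and $n$ is large. It is valid for all $s$ and $R$ for any measure satisfying (26) for all $t$.

Fix a continuous, compactly supported $\omega\ge0$ with $\omega\ge1$ on $[-1,1]$, and normalize $\int\omega\,d\mu_n=1$. By (27), a subsequence converges vaguely to a measure $\mu$ with $\int\omega\,d\mu=1$. This limit satisfies (26) for all $t$.

By (4) and (13), $(\tau-o(1))\mu_n\le(K*\mu_n)\,\nu_n$ on bounded sets. Since $K*\mu_n\to K*\mu$ locally uniformly, we obtain

$$\tau\int\chi\,d\mu\le f(z)\int(K*\chi)\,d\mu\qquad\text{for all continuous, compactly supported }\chi\ge0. \tag{28}$$

The nonnegative Radon measures satisfying (26) for all $t$, and (28), form a vaguely closed, translation-invariant convex cone. Its base $\{\int\omega\,d\mu=1\}$ is nonempty, and it is compact by (27). Also by (27), a nonzero member gives positive mass to every closed interval of length two. Translation by one, followed by normalization, is therefore a continuous map of the base into itself.

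By the Schauder–Tychonoff theorem, the cone contains a nonzero $\mu$ with $\mu(\cdot+1)=e^\theta\mu$ for some $\theta\in\mathbb R$. The average

$$\bar\mu=\int_0^1e^{-\theta s}\mu(\cdot+s)\,ds$$

also belongs to the cone. It satisfies $\bar\mu(\cdot+s)=e^{\theta s}\bar\mu$ for every $s$, so it is a positive multiple of $e^{\theta t}dt$.

For this measure, (28) gives $M(\theta)\ge\tau/f(z)$, so that $|\theta|\ge\theta_\tau$. But (26) gives $|B(\theta)|\le d<B(\theta_\tau)$. This contradiction proves (14).

For $\alpha_j=e^{\theta_\tau x_j/h}$, (15) gives $T\alpha(x_i)/\alpha_i\to f(z)M(\theta_\tau)=\tau$ and $d_n\to B(\theta_\tau)$, uniformly on $I_n$. So (13) holds and (14) is an equality. For $\alpha^*$, the same conclusion follows from (8) and (11), because $H_*=1$ and $M(\vartheta(z))=f_{\max}/f(z)$ when $p=0$. ∎

## References

Barles, G. and Souganidis, P. E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* **4**, 271–283.

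Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* **134**, 335–361.

Basu, D. (1971). An essay on the logical foundations of survey sampling, Part 1. In V. P. Godambe & D. A. Sprott (Eds.), *Foundations of Statistical Inference*, pp. 203–242. Toronto: Holt, Rinehart and Winston.

Berestycki, H. and Nirenberg, L. (1991). On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.* **22**, 1–37.

Burda, Z., Duda, J., Luck, J. M., and Waclaw, B. (2009). Localization of the maximal entropy random walk. *Phys. Rev. Lett.* **102**, 160602.

Conze, J.-P. and Guivarc'h, Y. (1974). Propriété de droite fixe et fonctions propres des opérateurs de convolution. *Lecture Notes in Math.* **404**, 126–132.

Einbeck, J. and Augustin, T. (2005). On weighted local fitting and its relation to the Horvitz-Thompson estimator. Discussion Paper 465, SFB 386, LMU München.

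Einbeck, J. and Augustin, T. (2009). On design-weighted local fitting and its relation to the Horvitz-Thompson estimator. *Statistica Sinica* **19**, 103–123.

Einbeck, J., de André, C. D. S., and Singer, J. M. (2004). Local smoothing with robustness against outlying predictors. *Environmetrics* **15**, 541–554.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* **65**, 612–625.

Gaubert, S. and Gunawardena, J. (2004). The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. Amer. Math. Soc.* **356**, 4931–4950.

Holmes, M. H. (2027). Scale-invariant solutions of overdetermined linear systems. arXiv:2612.48639.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* **47**, 663–685.

Parry, W. (1964). Intrinsic Markov chains. *Trans. Amer. Math. Soc.* **112**, 55–66.

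Pauwels, E., Bach, F., and Vert, J.-P. (2018). Relating leverage scores and density using regularized Christoffel functions. arXiv:1805.07943.

Piatnitski, A. and Rybalko, V. (2024). Homogenization of nonlocal spectral problems. arXiv:2401.16576.

Szegő, G. (1975). *Orthogonal Polynomials (4th Ed.)*. Providence: American Mathematical Society.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* **15**, 234–251.
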